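\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathbb N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\Pfa}{\mathcal P^{\mathrm{fa}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hL}{\widehat\Lambda}

\begin{document}
\title{The Price of Ignoring Dominated Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I determine which dominance requirements can be met by a finitely additive equilibrium in every bounded game with finitely many players. A requirement that names an ideal of sets to ignore can be met if and only if, once any one of those sets is removed, finite lotteries over the remaining actions match every action up to an arbitrarily small uniform loss. I also show that ignoring strictly dominated actions one at a time, which is always possible for one round of deletion, can be impossible for two.
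\end{abstract}

\section{What Can an Equilibrium Afford to Ignore?}

In a finite game, strictly dominated actions can be thrown away at no cost. Infinite games are less forgiving. \citet{Whitmeyer} proves that a solution concept that exists in every bounded game and passes a weak test in zero-sum games can ignore each strictly dominated action, but cannot always ignore the set of them. This leaves many requirements undecided. Can an equilibrium ignore all actions that are dominated by a margin of one? All that are dominated by undominated actions? Each weakly dominated action?

One number settles such questions. The \textit{price} of a set of actions is the most a player can lose, over all finitely additive beliefs, by being denied that set. Consider any rule that uses dominance comparisons to name sets to be ignored, and close it under subsets and finite unions. My main result (Theorem~\ref{thm:main}) is that every bounded game with finitely many players has a finitely additive equilibrium obeying the rule if and only if every named set has price zero. For \(\eps\)-equilibrium, the threshold is exactly \(\eps\). Nonlinear evaluations of payoffs do not evade the zero-price condition, provided they give positive value to payoffs bounded below by a positive number. I also find the exact boundary without that proviso.

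The answer to all three questions is yes, and a single equilibrium does all three jobs. It also ignores a player's entire dominated set whenever that set has price zero. On the other hand, I exhibit a dominance-solvable zero-sum game in which no solution passing Whitmeyer's test ignores, even one at a time, the actions deleted in two rounds.

Finally, price zero remains necessary for equilibrium existence under a wider class of rules, those that depend only on the convex hull of a player's payoff vectors, as long as she has fewer than \(\aleph_\omega\) actions. That bound is sharp.

\section{Setting \& Preliminaries}

Write \(\Gamma=(I,(A_i)_{i\in I},(u_i)_{i\in I})\) for a game, \(A\) for its set of action profiles, and \(A_{-i}\) for the profiles of the players other than \(i\). The following is in force throughout.

\begin{assumption}
There are finitely many players, action sets are nonempty, and payoffs are bounded. Zero-sum games have two players.
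\end{assumption}

I use the framework of \citet{Whitmeyer}. Let \(\ell^\infty(X)\) be the space of bounded real functions on \(X\). An \textit{evaluation} is any map \(\Lambda\colon\ell^\infty(X)\to\mathbb R\), and \(B\subseteq X\) is \textit{\(\Lambda\)-null} if functions that agree off \(B\) receive the same value. The null sets form an \textit{ideal}: a nonempty family closed under subsets and finite unions \citep[Lemma~2.4]{Whitmeyer}.

\begin{definition}
For a zero-sum game \(\Gamma\), let \(\mathcal E(\Gamma)\) consist of the pairs of evaluations \(\Lambda_1\) on \(A_1\) and \(\Lambda_2\) on \(A_2\) that give positive values to positive constants and satisfy
\[
\Lambda_2(u_1(a_1,\cdot))+\Lambda_1(u_2(\cdot,a_2))\le0\qquad\text{for all }(a_1,a_2)\in A.\tag{Z}\label{eq:Z}
\]
A \textit{solution correspondence} \(S\) maps each game in some class to a set of tuples \((\Lambda_i)_{i\in I}\) of evaluations on the action sets. It is \textit{universally nonempty} if none of its values is empty, and it has the \textit{equilibrium property} if \(S(\Gamma)\subseteq\mathcal E(\Gamma)\) whenever \(\Gamma\) is zero-sum.
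\end{definition}

Call an evaluation \textit{positive} if \(\inf f>0\) implies \(\Lambda(f)>0\). Any monotone evaluation that gives positive values to positive constants qualifies, as do maxmin and Choquet expectations in particular.

The monotone linear evaluations with \(\Lambda(\one_X)=1\) are the \textit{finitely additive probabilities}. They form a convex set \(\Pfa(X)\), which is weak-* compact by the Banach--Alaoglu theorem. For them, \(B\) is null exactly when \(\Lambda(\one_B)=0\) \citep[Lemma~4.2]{Whitmeyer}. Let \(\Delta_f(X)\) and \(\Delta_c(X)\) be the sets of lotteries on \(X\) with finite and with at most countable support, respectively.

\begin{definition}
For \(\eps\ge0\), an \textit{\(\eps\)-equilibrium} is a \(\hL\in\Pfa(A)\) that is a weak-* limit of products of finite lotteries and satisfies
\[
\hL\big(a\mapsto u_i(b,a_{-i})\big)\le\hL(u_i)+\eps\qquad\text{for all }i\in I,\ b\in A_i.
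\]
An \textit{equilibrium} is a \(0\)-equilibrium.
\end{definition}

The marginals of an equilibrium are positive. In a zero-sum game they satisfy \eqref{eq:Z}, as one sees by adding the two players' inequalities.

Dominance concerns one player at a time. A \textit{problem} \(P=(X,Y,u)\) consists of nonempty sets of actions \(X\) and states \(Y\) and a bounded \(u\colon X\times Y\to\mathbb R\), extended to lotteries by expectation. In \(\Gamma\), player \(i\) faces \(P_i(\Gamma)\coloneqq(A_i,A_{-i},u_i)\). For \(q,q'\in\Delta_c(X)\) and \(t\in\mathbb R\), write
\[
q\succ_tq'\qquad\text{if}\qquad u(q,y)>u(q',y)+t\ \text{ for every }y\in Y.
\]
The set of \textit{strictly dominated} actions is
\[
D=D(P)\coloneqq\{x\in X\colon q\succ_0x\text{ for some }q\in\Delta_f(X)\}.
\]
An action \(x\) is \textit{weakly dominated} if \(u(q,\cdot)\ge u(x,\cdot)\) and \(u(q,\cdot)\neq u(x,\cdot)\) for some \(q\in\Delta_c(X)\). Two problems are \textit{equivalent} if they have the same action set and the same relations \(\succ_t\) for all \(t\). For instance, adding a bounded function of the state to \(u\) produces an equivalent problem.

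\begin{definition}
A \textit{rule} \(\cR\) assigns to each problem \(P\) an ideal \(\cR(P)\) on its action set. It is a \textit{dominance rule} if equivalent problems receive the same ideal. A tuple \((\Lambda_i)_{i\in I}\) \textit{obeys} \(\cR\) in \(\Gamma\) if, for each \(i\), every member of \(\cR(P_i(\Gamma))\) is \(\Lambda_i\)-null. A correspondence obeys \(\cR\) if all its tuples do, and an \(\eps\)-equilibrium obeys \(\cR\) if its marginals do. The rule is \textit{feasible} if every game has an equilibrium that obeys it.
\end{definition}

Since null sets form an ideal, asking that \(\cR(P)\) be one loses nothing. Whitmeyer's \textit{set-nullity} and \textit{point-nullity} are the dominance rules that name, respectively, all subsets and all finite subsets of \(D\). The analogous requirements for weak dominance are dominance rules too, because \(u(q,\cdot)\ge u(q',\cdot)\) if and only if \(q\succ_tq'\) for all \(t<0\).

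\begin{definition}
The \textit{price} of \(B\subsetneq X\) in \(P\) is
\[
\pi(B)\coloneqq\sup_{b\in X}\ \inf_{q\in\Delta_f(X\setminus B)}\ \sup_{y\in Y}\,\big[u(b,y)-u(q,y)\big],
\]
and \(\pi(X)\coloneqq\infty\). The set \(B\) is \textit{free} if \(\pi(B)=0\).
\end{definition}

Shrinking \(B\) or \(Y\) cannot raise the price. Equivalent problems have the same prices, since the innermost supremum equals \(-\sup\{t\colon q\succ_tb\}\).

A \textit{belief} is a \(\mu\in\Pfa(Y)\). Put \(u(q,\mu)\coloneqq\mu(u(q,\cdot))\) for \(q\in\Delta_c(X)\). The series defining \(u(q,\cdot)\) converges uniformly, so \(u(q,\mu)=\sum_xq(x)u(x,\mu)\). For \(W\subseteq X\), let \(V_W(\mu)\coloneqq\sup_{x\in W}u(x,\mu)\), with \(V_\emptyset\coloneqq-\infty\). Say that \(\mu\) \textit{charges} the state \(y_0\) if \(\mu(\one_{\{y_0\}})>0\). Such beliefs preserve strict inequalities, because
\begin{equation}\label{eq:charge}
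f\ge0\quad\Longrightarrow\quad\mu(f)\ge\mu(\one_{\{y_0\}})f(y_0).
\end{equation}

\begin{lemma}\label{lem:dual}
For every \(B\subseteq X\),
\[
\pi(B)=\sup_{\mu\in\Pfa(Y)}\big[V_X(\mu)-V_{X\setminus B}(\mu)\big].
\]
For any \(y_0\in Y\), the supremum may be restricted to beliefs that charge \(y_0\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Both sides are infinite if \(B=X\). Otherwise, fix \(b\in X\). Since \(\sup f=\max_\mu\mu(f)\) for bounded \(f\), the minimax theorem gives\footnote{I use this case of \citet[Theorem~2]{Fan}: if \(Q\) is convex, \(M\) is compact, Hausdorff and convex, and \(h\colon Q\times M\to\mathbb R\) is affine in each argument and continuous in the second, then \(\inf_Q\max_Mh=\max_M\inf_Qh\).}
\begin{align*}
\inf_{q\in\Delta_f(X\setminus B)}\sup_y\big[u(b,y)-u(q,y)\big]
&=\max_\mu\inf_{q\in\Delta_f(X\setminus B)}\big[u(b,\mu)-u(q,\mu)\big]\\
&=\max_\mu\big[u(b,\mu)-V_{X\setminus B}(\mu)\big].
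\end{align*}
Take the supremum over \(b\). For the last claim, mixing \(\mu\) with weight \(\eta>0\) on \(y_0\) moves each of \(V_X(\mu)\) and \(V_{X\setminus B}(\mu)\) by at most \(2\eta\lVert u\rVert_\infty\).
\end{proof}

\section{The Trouble With Costly Sets}

I first show that every set with a positive price gives rise to a counterexample.

\begin{lemma}\label{lem:test}
Suppose \(\pi(B)>\delta>0\) in \(P=(X,Y,u)\). There are an equivalent problem \((X,Y',v)\), an action \(b\in X\), and a state \(*\in Y'\) such that
\[
v(b,y)=\delta/2\ \text{ for all }y\in Y',\qquad v(x,*)\le-\delta/2\ \text{ for all }x\notin B.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Lemma~\ref{lem:dual} provides a belief \(\mu\) that charges some state and an action \(b\) with \(u(b,\mu)>V_{X\setminus B}(\mu)+\delta\). Form \(Y'\) by adding a new state \(*\) to \(Y\), and set \(u(x,*)\coloneqq u(x,\mu)\). If \(q\succ_tq'\) in \(P\), then \eqref{eq:charge}, applied to \(u(q,\cdot)-u(q',\cdot)-t\), gives \(u(q,*)>u(q',*)+t\). The new state therefore changes none of the relations \(\succ_t\). Now take \(v(x,y)\coloneqq u(x,y)-u(b,y)+\delta/2\).
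\end{proof}

\begin{proposition}\label{prop:necessity}
Let \(\cR\) be a dominance rule and let \(B\in\cR(P)\).
\begin{enumerate}[label=(\alph*),noitemsep]
\item If \(\pi(B)>0\), there is a zero-sum game \(\Gamma\) in which no pair of positive evaluations in \(\mathcal E(\Gamma)\) obeys \(\cR\).
\item If \(\pi(B)>\eps\ge0\), there is a two-player game in which no \(\eps\)-equilibrium obeys \(\cR\).
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
Choose \(\delta\in(\eps,\pi(B))\), with \(\eps=0\) in (a), and apply Lemma~\ref{lem:test}. In both games, \(A_1=X\), \(A_2=Y'\), and \(u_1=v\). Player \(1\)'s problem is equivalent to \(P\), so obedience makes \(B\) null for her.

(a) Let \(u_2=-v\). The function \(u_1(b,\cdot)\) is a positive constant, so \(\Lambda_2(u_1(b,\cdot))>0\). The function \(u_2(\cdot,*)\) agrees off \(B\) with \(\max\{u_2(\cdot,*),\delta/2\}\), so nullity and positivity give \(\Lambda_1(u_2(\cdot,*))>0\). Thus \eqref{eq:Z} fails at \((b,*)\).

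(b) Pay player \(2\) an amount \(M>0\) for choosing \(*\) and zero otherwise. An obedient \(\eps\)-equilibrium gives \((X\setminus B)\times\{*\}\) probability at least \(1-\eps/M\). Player \(1\)'s gain from switching to \(b\) is at least \(\delta\) on that set and at least \(-2\lVert v\rVert_\infty\) elsewhere. Her expected gain is at least \(\delta-(\delta+2\lVert v\rVert_\infty)\eps/M\), which exceeds \(\eps\) when \(M\) is large.
\end{proof}

For the rest of this section I drop positivity. Given a zero-sum game and ideals \(\mathcal I_1\) on \(A_1\) and \(\mathcal I_2\) on \(A_2\), say that player \(i\) has a \textit{sure gain} if, for some \(a_i\), the function \(u_i(a_i,\cdot)\) equals a positive constant off some member of her opponent's ideal.

\begin{lemma}\label{lem:sure}
Some pair in \(\mathcal E(\Gamma)\) makes all members of \(\mathcal I_1\) and \(\mathcal I_2\) null if and only if at most one player has a sure gain.
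\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sure}]
If both players have sure gains and the ideals are null, both terms of \eqref{eq:Z} are positive at the corresponding actions. Conversely, set \(\Lambda_i(f)\coloneqq1\) if \(f\) equals a positive constant off some member of \(\mathcal I_i\), and \(\Lambda_i(f)\coloneqq-1\) otherwise. Positive constants receive the value \(1\). Members of \(\mathcal I_i\) are null because \(\mathcal I_i\) is closed under finite unions. If some player has no sure gain, one term of \eqref{eq:Z} always equals \(-1\), so \eqref{eq:Z} holds.
\end{proof}

The ``only if'' half is the argument behind \citet[Theorem~3.3]{Whitmeyer}; the other half says that arbitrary evaluations face no further obstruction. Call \(B\subseteq X\) \textit{blocking} in \(P\) if there are \(y\in Y\), \(b\in X\), and \(c<u(b,y)\) such that \(u(x,y)=c\) for every \(x\notin B\).

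\begin{proposition}\label{prop:arbitrary}
A dominance rule \(\cR\) is obeyed by some universally nonempty correspondence on the zero-sum games with the equilibrium property if and only if no \(\cR(P)\) contains a set that is blocking in \(P\).
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:arbitrary}]
Suppose \(B\in\cR(P)\) is blocking, with witnesses \(y,b,c\). Let \(\delta\coloneqq u(b,y)-c\), and consider the zero-sum game on \(X\times Y\) with \(u_1\coloneqq u-u(b,\cdot)+\delta/2\). Player \(1\)'s problem is equivalent to \(P\). Moreover, \(u_1(b,\cdot)=\delta/2\) everywhere and \(u_2(\cdot,y)=\delta/2\) off \(B\). Both players have sure gains, and Lemma~\ref{lem:sure} rules out an obedient pair.

Now suppose \(\cR\) names no blocking set, and take a zero-sum game with \(\mathcal I_i=\cR(P_i(\Gamma))\). If \(a_2\) gives player \(2\) a sure gain \(c\), then \(u_1(\cdot,a_2)=-c\) off a member of \(\mathcal I_1\). That set is not blocking, so \(u_1(\cdot,a_2)\le-c<0\) everywhere. If \(a_1\) also gave player \(1\) a sure gain, both payoffs at \((a_1,a_2)\) would be negative, which is impossible. Lemma~\ref{lem:sure} supplies an obedient pair.
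\end{proof}

This also shows why positivity is worth imposing. Take one state and three actions paying \(0\), \(1\), and \(2\). The singleton containing the \textit{best} action is blocking neither in this problem nor in any equivalent one. Arbitrary evaluations can therefore obey a rule that discards it.

Permissive as they are, such evaluations cannot carry point-nullity one round further. Let \(A_i^1\) be the set of player \(i\)'s actions that are not strictly dominated. Let \(A_i^2\subseteq A_i^1\) consist of those not strictly dominated in the game restricted to \(\times_jA_j^1\) (with \(A_i^2=\emptyset\) if that product is empty). \textit{Two-round point-nullity} asks that \(\{a_i\}\) be \(\Lambda_i\)-null for every \(i\) and every \(a_i\notin A_i^2\).

Let \(\N=\{1,2,\dots\}\) and \(t_n\coloneqq5-1/n\). In the symmetric zero-sum game \(\Gamma^\dagger\), each player chooses from \(\{\mathrm L,\mathrm M,\mathrm R\}\cup\N\), and the row player receives
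\[
\begin{array}{c|cccc}
&\mathrm L&\mathrm M&\mathrm R&m\in\N\\\hline
\mathrm L&0&1&-1&-t_m\\
\mathrm M&-1&0&4&4\\
\mathrm R&1&-4&0&1\\
n\in\N&t_n&-4&-1&0
\end{array}
\]

\begin{lemma}\label{lem:rounds}
In \(\Gamma^\dagger\), \(A_i^1=\{\mathrm L,\mathrm M\}\) and \(A_i^2=\{\mathrm L\}\) for both players.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
The lottery with weight \(\eta>0\) on \(\mathrm M\) and \(1-\eta\) on \(n+1\) does strictly better than \(n\) in the last three columns. For small \(\eta\) it does so in the first as well, since \(t_{n+1}>t_n\). The even lottery over \(\mathrm M\) and the action \(1\) pays \((3/2,-2,3/2,2)\), so it strictly dominates \(\mathrm R\). The actions \(\mathrm L\) and \(\mathrm M\) are the unique best replies to \(\mathrm M\) and \(\mathrm R\), respectively, and hence survive the first round. In the remaining \(2\times2\) game, \(\mathrm L\) strictly dominates \(\mathrm M\).
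\end{proof}

\begin{theorem}\label{thm:two}
On any class of games containing \(\Gamma^\dagger\), every universally nonempty solution correspondence with the equilibrium property violates two-round point-nullity.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:rounds}, two-round point-nullity makes \(\{\mathrm M\}\) and \(\{\mathrm R\}\), and thus \(\{\mathrm M,\mathrm R\}\), null for both players. Against every action outside this set, \(\mathrm R\) pays \(1\). Both players have sure gains, so Lemma~\ref{lem:sure} applies.
\end{proof}

\section{Free Sets as a Remedy}

I now show that a positive price is the only obstacle to equilibrium. Call a nonempty product set \(Z=\times_iZ_i\subseteq A\) \textit{\(\eps\)-sufficient} if, for every \(i\), the set \(A_i\setminus Z_i\) has price at most \(\eps\) in the problem \((A_i,Z_{-i},u_i)\).

\begin{lemma}\label{lem:existence}
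Let \(\mathcal Z\) be a nonempty family of \(\eps\)-sufficient sets that is closed under finite intersections. Some \(\eps\)-equilibrium gives probability one to every \(Z\in\mathcal Z\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:existence}]
Consider triples \(\alpha=(Z,(G_i)_{i\in I},\eta)\), where \(Z\in\mathcal Z\), each \(G_i\subseteq A_i\) is finite, and \(\eta>0\). They form a directed set when later triples have smaller \(Z\), larger \(G_i\), and smaller \(\eta\).

Fix \(\alpha\). For each \(i\) and \(b\in G_i\), choose \(q_{i,b}\in\Delta_f(Z_i)\) with
\[
u_i(b,\cdot)\le u_i(q_{i,b},\cdot)+\eps+\eta\quad\text{on }Z_{-i}.
\]
Let \(F_i\subseteq Z_i\) be a nonempty finite set containing the supports of these lotteries, and let \(\sigma^\alpha\) be a mixed Nash equilibrium of the finite game on \(\times_iF_i\). Then \(\sigma^\alpha\) is supported in \(Z\), and for \(b\in G_i\),
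\[
u_i(b,\sigma^\alpha_{-i})\le u_i(q_{i,b},\sigma^\alpha_{-i})+\eps+\eta\le u_i(\sigma^\alpha)+\eps+\eta.
\]

By compactness, a subnet of the product probabilities \(\sigma^\alpha\) converges to some \(\hL\in\Pfa(A)\). Along it, \(\eta\to0\), each \(b\in A_i\) eventually lies in \(G_i\), and each member of \(\mathcal Z\) eventually has probability one. Passing to the limit proves the claim.\footnote{When \(\eps=0\), \(\sigma^\alpha\) is an \(\eta\)-equilibrium of the game on \(\times_i(F_i\cup G_i)\). Thus \(\hL\) is a limit of approximate equilibria of finite restrictions that exhaust the game. I do not claim that they can be taken to be exact, as they are in Whitmeyer's construction.}
\end{proof}

\begin{proposition}\label{prop:sufficiency}
Fix a game and \(\eps\ge0\). For each \(i\), let \(\mathcal I_i\) be an ideal on \(A_i\) whose members have price at most \(\eps\) in \(P_i(\Gamma)\). There is an \(\eps\)-equilibrium whose \(i\)-th marginal makes every member of \(\mathcal I_i\) null, for every \(i\).
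\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sufficiency}]
The sets \(\times_i(A_i\setminus B_i)\) with \(B_i\in\mathcal I_i\) are nonempty because \(\pi(A_i)=\infty\). They are \(\eps\)-sufficient because removing states cannot raise a price. Their family is closed under finite intersections, so Lemma~\ref{lem:existence} applies.
\end{proof}

\begin{theorem}\label{thm:main}
For a dominance rule \(\cR\), the following are equivalent.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Some correspondence on the zero-sum games, with positive evaluations, is universally nonempty, has the equilibrium property, and obeys \(\cR\).
\item For every problem \(P\), every member of \(\cR(P)\) is free.
\item Every game has an equilibrium that obeys \(\cR\).
\end{enumerate}
Moreover, for each \(\eps\ge0\), every game has an \(\eps\)-equilibrium obeying \(\cR\) if and only if every member of every \(\cR(P)\) has price at most \(\eps\).
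\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:necessity}(a) shows that (i) implies (ii), and Proposition~\ref{prop:sufficiency} that (ii) implies (iii). Given (iii), assign to each zero-sum game the marginals of its obedient equilibria to obtain (i). The last claim combines Propositions~\ref{prop:necessity}(b) and~\ref{prop:sufficiency}.
\end{proof}

There is no largest feasible dominance rule. With one state, \(X=\N\), and payoff \(-1/n\), the even and the odd numbers are each free sets of strictly dominated actions, but their union is not free. There is, however, a largest rule that conflicts with no feasible one. For \(E\subseteq X\), define
\[
\cK(E)\coloneqq\{B\subseteq E\colon B\cup C\text{ is free for every free }C\subseteq E\}.
\]
This family contains \(\emptyset\) and is closed under subsets. Applying its defining property twice shows that it is closed under finite unions. Taking \(C=\emptyset\) shows that its members are free. The \textit{join} of two rules names the sets \(B\cup B'\), with \(B\) named by the first and \(B'\) by the second.

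\begin{corollary}\label{cor:largest}
The rule \(P\mapsto\cK(X)\) is the largest dominance rule whose join with every feasible dominance rule is feasible. Within the class of dominance rules that name only subsets of \(D\), the same is true of \(P\mapsto\cK(D)\).
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:largest}]
Let \(E\) stand for \(X\) or \(D\). Equivalent problems have the same \(E\) and the same prices, so \(P\mapsto\cK(E)\) is a dominance rule. Its joins are feasible by Theorem~\ref{thm:main}. Suppose another rule names, in some \(P\), a set \(B\subseteq E\) outside \(\cK(E)\). Take a free \(C\subseteq E\) such that \(B\cup C\) is not free. Consider the rule that names the subsets of \(C\) in problems equivalent to \(P\), and only \(\emptyset\) elsewhere. By Theorem~\ref{thm:main}, it is feasible and its join with the given rule is not.
\end{proof}

These ideals go well beyond point-nullity. Say that \(B\subseteq X\) has the \textit{common margin} \(g\colon Y\to[0,\infty)\) if \(g\) is not identically zero and, for each \(b\in B\), some \(q_b\in\Delta_c(X)\) satisfies \(u(q_b,\cdot)\ge u(b,\cdot)+g\).

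\begin{lemma}\label{lem:contents}
In any problem:
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every set with a common margin belongs to \(\cK(X)\).
\item Let \(F\subseteq X\) be finite. The set of \(b\in D\) such that \(u(q,\cdot)\ge u(b,\cdot)\) for some \(q\in\Delta_c(F\cup(X\setminus D))\) belongs to \(\cK(D)\).
\item If \(D\) is free, then \(D\in\cK(D)\). If every belief has a best reply, then \(D\) is free.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contents}]
Let \(B\) be a set as in (a) or (b). Let \(C\) be free, with \(C\subseteq D\) in case (b). Choose a state \(y_0\), with \(g(y_0)>0\) in case (a). If \(B\cup C\) is not free, Lemma~\ref{lem:dual} gives a belief \(\mu\) that charges \(y_0\) and satisfies
\begin{equation}\label{eq:gap}
V_{X\setminus(B\cup C)}(\mu)<V_X(\mu).
\end{equation}
It suffices to show that \(V_B(\mu)<V_X(\mu)\). Together with \eqref{eq:gap}, this yields \(V_{X\setminus C}(\mu)<V_X(\mu)\), which is impossible because \(C\) is free.

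In case (a), \eqref{eq:charge} gives \(V_X(\mu)\ge u(q_b,\mu)\ge u(b,\mu)+\mu(\one_{\{y_0\}})g(y_0)\) for all \(b\in B\), as required. In case (b), \(B\cup C\subseteq D\), so \eqref{eq:gap} gives \(V_{X\setminus D}(\mu)<V_X(\mu)\). By \eqref{eq:charge}, each of the finitely many \(x\in F\cap D\) has \(u(x,\mu)<V_X(\mu)\). Hence \(V_B(\mu)\le V_{F\cup(X\setminus D)}(\mu)<V_X(\mu)\).

The first part of (c) is immediate. For the second, \eqref{eq:charge} implies that a best reply to a belief charging \(y_0\) lies outside \(D\). Lemma~\ref{lem:dual} then gives \(\pi(D)=0\).
\end{proof}

\begin{corollary}\label{cor:all}
Every game has an equilibrium in which, for every player, all of the following sets are null:
\begin{enumerate}[label=(\alph*),noitemsep]
\item each singleton consisting of a weakly dominated action;
\item for each \(t>0\), the set of all \(b\) such that \(q\succ_tb\) for some lottery \(q\);
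\item for each finite set \(F\) of her actions, the set of all actions strictly dominated by finite lotteries over \(F\) and her strictly undominated actions; and
\item the set of all her strictly dominated actions, if it is free.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The join of \(P\mapsto\cK(X)\) and \(P\mapsto\cK(D)\) names only free sets, so it is feasible. The sets in (a) and (b) have common margins. Lemma~\ref{lem:contents} therefore shows that the join names every listed set.
\end{proof}

The correspondence in \citet[Theorem~4.7]{Whitmeyer}, which takes all limits of equilibria of exhaustive finite restrictions, does not guarantee this. Consider the zero-sum game on \(\N\times\N\) in which the player naming the larger number wins \(1\) from the other, and anyone naming an even number pays the other \(1/2\). The even numbers have the common margin \(1/2\). Yet \((2k,2k)\) is an equilibrium of the restriction to \(\{1,\dots,2k\}\), so one such limit gives the even numbers probability one.

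Common margins also repair iteration. A \textit{reduction} is a finite sequence of tuples \((Z_i^l)_{i\in I}\), \(l=0,\dots,m\), with \(A_i=Z_i^0\supseteq\dots\supseteq Z_i^m\), that has the following property. For each \(i\) and \(l<m\), there is a \(g\colon Z_{-i}^l\to(0,\infty)\) such that every \(b\in Z_i^l\setminus Z_i^{l+1}\) satisfies \(u_i(q_b,\cdot)\ge u_i(b,\cdot)+g\) on \(Z^l_{-i}\) for some \(q_b\in\Delta_c(A_i)\). Its \textit{outcome} is \(Z^m=\times_iZ_i^m\). For example, a round may delete finitely many strictly dominated actions, or all actions dominated by a given positive amount.

\begin{corollary}\label{cor:iterate}
Every game has an equilibrium that gives probability one to the outcome of every reduction.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:iterate}]
The set \(Z^0\) is \(0\)-sufficient. If \(Z^l\) is, then Lemma~\ref{lem:contents}(a) shows that
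\[
A_i\setminus Z_i^{l+1}=(Z_i^l\setminus Z_i^{l+1})\cup(A_i\setminus Z_i^l)
\]
is free in \((A_i,Z^l_{-i},u_i)\). In particular, each \(Z_i^{l+1}\) is nonempty. The set remains free when the states shrink to \(Z_{-i}^{l+1}\). By induction, every outcome is \(0\)-sufficient.

If \(W^0,\dots,W^{m'}\) is another reduction, then so is
\(Z^0,\dots,Z^m,Z^m\cap W^1,\dots,Z^m\cap W^{m'}\), with intersections taken player by player: the added rounds use the lotteries and the restricted margins of the second reduction. Outcomes are thus closed under finite intersections, and Lemma~\ref{lem:existence} applies.
\end{proof}

\section{Beyond Dominance}

Lemma~\ref{lem:test} turns a finitely additive belief into a new state. Dominance rules cannot notice this, but other rules might. Call \(\cR\) an \textit{own-payoff rule} if \(\cR(X,Y,u)\) depends only on \(X\) and on the convex hull, without closure, of \(\{u(\cdot,y)\colon y\in Y\}\). Every dominance rule is an own-payoff rule. So is the rule that names the finite sets of actions that are best replies to no finitely supported belief.

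By Proposition~\ref{prop:sufficiency}, any rule that names only free sets is feasible. To obtain a converse for own-payoff rules, I give the same problem to many players and use the actions of the others to guess the action of each. The required combinatorics is classical.\footnote{Lemma~\ref{lem:guess} is a form of one half of the characterization of the alephs in \citet{Kuratowski}. See \citet{LietzWinkel} for the corresponding hat-guessing games.}

\begin{lemma}\label{lem:guess}
Let \(k\ge0\) be an integer and \(|X|<\aleph_k\). There is a map \(\phi\) from finite subsets of \(X\) to finite subsets of \(X\) such that every finite \(E\subseteq X\) has at most \(k\) elements \(x\) with \(x\notin\phi(E\setminus\{x\})\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
For \(k=0\), take \(\phi\equiv X\). If \(|X|<\aleph_{k+1}\), well-order \(X\) so that each set \(\{x\colon x<z\}\) has cardinality less than \(\aleph_k\), and let \(\phi_z\) be the map that induction provides for that set. Put \(\phi(\emptyset)\coloneqq\emptyset\) and \(\phi(G)\coloneqq\phi_z(G\setminus\{z\})\), where \(z=\max G\). If \(z=\max E\) and \(x\in E\setminus\{z\}\), then \(\phi(E\setminus\{x\})=\phi_z(E\setminus\{z,x\})\). There are therefore at most \(k\) exceptions other than \(z\).
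\end{proof}

I also use the free set theorem of \citet{Kuratowski}: if \(n\ge0\) is an integer, \(|W|\ge\aleph_n\), and \(\Phi\) maps the \(n\)-element subsets of \(W\) to finite subsets of \(W\), then some \((n+1)\)-element set \(U\subseteq W\) satisfies \(x\notin\Phi(U\setminus\{x\})\) for all \(x\in U\).

\begin{theorem}\label{thm:aleph}
For a nonempty set \(X\), the following are equivalent.
\begin{enumerate}[label=(\roman*),noitemsep]
\item \(|X|<\aleph_\omega\).
\item In problems with action set \(X\), every feasible own-payoff rule names only free sets.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:aleph}]
Suppose \(|X|<\aleph_k\) for an integer \(k\), and take \(\phi\) from Lemma~\ref{lem:guess}. Let \(\cR\) be an own-payoff rule, and suppose \(B\in\cR(X,Y,u)\) is not free. By Lemma~\ref{lem:dual}, there are \(\mu\), \(b\), and \(\delta>0\) with \(u(b,\mu)>u(x,\mu)+\delta\) for all \(x\notin B\). For each finite \(F\subseteq X\), there is then a \(p_F\in\Delta_f(Y)\) with
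\begin{equation}\label{eq:pF}
u(b,p_F)>u(x,p_F)+\delta\qquad\text{for all }x\in F\setminus B.
\end{equation}
To obtain it, partition \(Y\) into finitely many cells on which the functions \(u(x,\cdot)\), \(x\in F\cup\{b\}\), vary sufficiently little, and move the mass of each cell to one of its points.

Build a game with players \(0,1,\dots,n\). Player \(0\) chooses from \(Y\) and one new action \(*\); she earns \(1\) from \(*\) and \(0\) otherwise. Each player \(i\ge1\) chooses \(x_i\in X\). Let
\[
G_i\coloneqq\{x_j\colon1\le j\le n,\ j\neq i\},\qquad F_i\coloneqq G_i\cup\phi(G_i).
\]
Player \(i\) earns \(u(x_i,y)\) if player \(0\) chooses \(y\in Y\), and \(u(x_i,p_{F_i})\) if player \(0\) chooses \(*\). Since \(F_i\) does not depend on \(x_i\), player \(i\)'s problem has the same convex hull as \((X,Y,u)\). An obedient equilibrium must therefore give probability one to \(T\coloneqq\{*\}\times(X\setminus B)^n\).

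Fix a profile in \(T\), and let \(E\coloneqq\{x_1,\dots,x_n\}\). If \(x_i\notin F_i\), then no other player \(j\geq1\) chooses \(x_i\), so \(G_i=E\setminus\{x_i\}\) and \(x_i\notin\phi(E\setminus\{x_i\})\). This happens for at most \(k\) players. By \eqref{eq:pF}, the gains of players \(1,\dots,n\) from unilaterally switching to \(b\) sum to at least \((n-k)\delta-2k\lVert u\rVert_\infty\) everywhere on \(T\). For large \(n\) this constant is positive, so some player has a positive expected gain. Hence \(\cR\) is not feasible, which proves that (i) implies (ii).

Now suppose \(|X|\ge\aleph_\omega\). Fix \(b\in X\), put \(W\coloneqq X\setminus\{b\}\), and let \(Y\) be the set of finite subsets of \(W\). Let \(u(b,y)\coloneqq0\). For \(x\in W\), let \(u(x,y)\coloneqq-1\) if \(x\in y\) and \(u(x,y)\coloneqq1\) otherwise. Each \(q\in\Delta_f(W)\) pays \(-1\) when the state is its support, so \(\{b\}\) is not free. Let \(\cR\) name \(\emptyset\) and \(\{b\}\) in problems with this action set and this convex hull, and only \(\emptyset\) elsewhere. I claim that this own-payoff rule is feasible.

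Given a game, let \(J\) be the set of players for whom \(\cR\) names \(\{b\}\). If \(J=\emptyset\), apply Proposition~\ref{prop:sufficiency}. Otherwise write \(|J|=n+1\). For \(i\in J\), each \(u_i(\cdot,a_{-i})\) is a finite convex combination of the functions \(u(\cdot,y)\). It is thus at most \(1\), and equals \(1\) at all but finitely many points of \(W\).

Fix nonempty finite sets \(H_j\subseteq A_j\) for \(j\notin J\). For an \(n\)-element \(G\subseteq W\), let \(\Phi(G)\) consist of the \(x\in W\) such that \(u_i(x,a_{-i})<1\) for some \(i\in J\) and some \(a_{-i}\in G^{J\setminus\{i\}}\times\prod_{j\notin J}H_j\). This set is finite. Take \(U\) from the free set theorem and assign its elements bijectively to the players in \(J\). Each of them then earns her maximal payoff \(1\) whenever the others choose from the sets \(H_j\). Let the players outside \(J\) play a mixed Nash equilibrium of the finite game that remains.

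The resulting profile is a product of finite lotteries. No player in \(J\) uses \(b\) or can gain by any deviation, and no \(j\notin J\) can gain by deviating within \(H_j\). Direct the tuples \((H_j)\) by inclusion. Any weak-* cluster point of the resulting net is an equilibrium that obeys \(\cR\). Thus (ii) fails.
\end{proof}

In particular, price zero is necessary for own-payoff rules on all countable action sets. For \(X=[0,1]\), it is necessary if and only if \(2^{\aleph_0}<\aleph_\omega\), a statement independent of ZFC. Theorem~\ref{thm:main} involves no such restriction.

\section{Discussion}

The closest work is \citet{Whitmeyer}, from which I take evaluations, nullity, condition \eqref{eq:Z}, and the device of playing two sure gains against each other. He decides two rules, set-nullity and point-nullity. Proposition~\ref{prop:arbitrary} decides every dominance rule for his arbitrary evaluations, and Theorem~\ref{thm:main} does so for positive evaluations and for equilibria. Corollary~\ref{cor:all} strengthens his existence theorem, and Theorem~\ref{thm:two} shows that it does not extend to a second round. As he notes, \citet{FVZ} had found that their equilibrium concept can concentrate on a set of uniformly dominated actions. For the equilibria studied here, that outcome can always be avoided.

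Obtaining equilibria as limits of finite games follows \citet{Stinchcombe} and \citet{KPS}. The latter prove existence for arbitrary player sets. Their Theorem~C also treats limits of equilibria that survive iterated weak dominance in the approximating games, and states that those limits put no mass on iteratively weakly dominated strategies. Theorem~\ref{thm:two} shows that no such conclusion holds, even action by action, when full rounds of deletion are carried out in the infinite game itself.\footnote{Weak and strict dominance delete the same actions in \(\Gamma^\dagger\). \citet{DS} show that iterated strict dominance in infinite games can depend on the order of deletion and can create spurious equilibria. The surviving profile \((\mathrm L,\mathrm L)\) is spurious in this sense. Allowing deleted actions to serve as dominators, as my reductions do, follows \citet{MR}.}

Several other ingredients have a history. The complement of a free set is an approximate version of an essentially complete class in the sense of \citet{Wald}, and Lemma~\ref{lem:dual} is a duality of a familiar kind.\footnote{Compare \citet{HS} on finitely additive priors, \citet[Lemma~3]{Pearce} on dominance and best replies, and the deficiency of \citet{LeCam}.} Solving a game on subsets that nearly contain best replies is also an old idea.\footnote{\citet{Tijs} obtains approximate equilibria in this way. My \(0\)-sufficient sets are an approximate, finitely additive relative of the prep sets of \citet{Voorneveld}. The requirement that dominated actions have undominated dominators appears in \citet{Jackson}.} What I add is that this route is the only one: if a dominance rule can be obeyed in equilibrium in every game, then each set it discards is one that the player could do without under every belief.

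\begin{thebibliography}{99}

\bibitem[Dufwenberg and Stegeman(2002)]{DS}
M.~Dufwenberg and M.~Stegeman. Existence and uniqueness of maximal reductions under iterated strict dominance. \textit{Econometrica}, 70:2007--2023, 2002.

\bibitem[Fan(1953)]{Fan}
K.~Fan. Minimax theorems. \textit{Proceedings of the National Academy of Sciences}, 39:42--47, 1953.

\bibitem[Flesch et~al.(2021)]{FVZ}
J.~Flesch, D.~Vermeulen, and A.~Zseleva. Legitimate equilibrium. \textit{International Journal of Game Theory}, 50:787--800, 2021.

\bibitem[Heath and Sudderth(1978)]{HS}
D.~Heath and W.~Sudderth. On finitely additive priors, coherence, and extended admissibility. \textit{Annals of Statistics}, 6:333--345, 1978.

\bibitem[Jackson(1992)]{Jackson}
M.~O. Jackson. Implementation in undominated strategies: A look at bounded mechanisms. \textit{Review of Economic Studies}, 59:757--775, 1992.

\bibitem[Khan et~al.(2026)]{KPS}
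M.~A. Khan, A.~P. Pedersen, and M.~B. Stinchcombe. All games have equilibria. arXiv:2607.15452, 2026.

\bibitem[Kuratowski(1951)]{Kuratowski}
K.~Kuratowski. Sur une caract\'erisation des alephs. \textit{Fundamenta Mathematicae}, 38:14--17, 1951.

\bibitem[Le~Cam(1964)]{LeCam}
L.~Le~Cam. Sufficiency and approximate sufficiency. \textit{Annals of Mathematical Statistics}, 35:1419--1455, 1964.

\bibitem[Lietz and Winkel(2024)]{LietzWinkel}
A.~Lietz and J.~Winkel. Infinite hat problems and large cardinals. arXiv:2411.06002, 2024.

\bibitem[Milgrom and Roberts(1990)]{MR}
P.~Milgrom and J.~Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. \textit{Econometrica}, 58:1255--1277, 1990.

\bibitem[Pearce(1984)]{Pearce}
D.~G. Pearce. Rationalizable strategic behavior and the problem of perfection. \textit{Econometrica}, 52:1029--1050, 1984.

\bibitem[Stinchcombe(2005)]{Stinchcombe}
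M.~B. Stinchcombe. Nash equilibrium and generalized integration for infinite normal form games. \textit{Games and Economic Behavior}, 50:332--365, 2005.

\bibitem[Tijs(1981)]{Tijs}
S.~H. Tijs. Nash equilibria for noncooperative \(n\)-person games in normal form. \textit{SIAM Review}, 23:225--237, 1981.

\bibitem[Voorneveld(2004)]{Voorneveld}
M.~Voorneveld. Preparation. \textit{Games and Economic Behavior}, 48:403--414, 2004.

\bibitem[Wald(1950)]{Wald}
A.~Wald. \textit{Statistical Decision Functions}. Wiley, New York, 1950.

\bibitem[Whitmeyer(2026)]{Whitmeyer}
M.~Whitmeyer. There ain't no such thing as a free equilibrium. arXiv:2608.06327, 2026.

\end{thebibliography}

\end{document}
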